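\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BR}{\mathbf{BR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Weak Calibration Stays PPAD-Hard When the Forecaster\\ Randomizes Among $d^{1-\gamma}$ Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazan and Kakade proved that deterministic weak calibration over $d$ outcomes at precision $\eps$ cannot be achieved in time $\poly(d,1/\eps)$ unless $PPAD\subseteq RP$. We show that, for every $\gamma>0$, the same holds for forecasters that randomize among $d^{1-\gamma}$ forecasts per round. It holds even if they need only pass one test, of inverse-polynomial precision, given in advance as a circuit. For that task $d$ forecasts per round are known to suffice. With $s$ forecasts per round, where $\omega(\log d)\le s\le d^{o(1)}$, the best polynomial-time rate on such a test is $(1+o(1))\sqrt{2\ln d/s}$, under the same assumption. Our construction also shows that finding a cell with $d^\gamma$ of the $d$ colors of a Sperner coloring is $PPAD$-hard, under randomized reductions, at inverse-polynomial side length.
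\end{abstract}

\section{Introduction}

A forecaster who announces the chance of rain each day is \emph{calibrated} if her errors cancel out among the days on which she made similar announcements \cite{Daw82}. There are two classical ways to guarantee this against arbitrary weather. She can randomize her forecasts \cite{FV98}. Or she can be judged by continuous tests, in which case a deterministic forecaster exists; this is \emph{weak calibration} \cite{KF08}. The first route rests on the minimax theorem and the second on Brouwer's theorem \cite{FH21}.

Hazan and Kakade \cite{HK12} showed that the second route is computationally expensive: a deterministic forecaster over $d$ outcomes that reaches rate $\eps^c$ at precision $\eps$ in total time $\poly(d,1/\eps)$ would imply $PPAD\subseteq RP$. Two later developments affect how this result should be read. First, passing all tests at once takes superpolynomially many rounds, whatever the running time \cite{Peng25,FGMS25,Sharp27}. A purely computational question therefore has to concern a restricted family of tests. Second, any given list of tests can be passed efficiently by a randomized forecaster \cite{NRRX23,FP26}, and it is enough to randomize among $d$ forecasts per round.

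So the hardness is present with one forecast per round and absent with $d$. One might expect a few forecasts, together with the continuity of the tests, to be enough to remove it. We show that nearly $d$ are needed. Our main result, Theorem~\ref{thm:main}, has the following consequence.

\begin{Cor}\label{cor:intro}
Fix $\gamma\in(0,1)$ and $c>0$. Suppose that a forecaster randomizes among at most $d^{1-\gamma}$ forecasts per round and, given a circuit for a single triangulated test at any precision $\eps$, reaches rate $\eps^c$ on that test in total time polynomial in $d$, $1/\eps$ and the circuit size. Then $PPAD\subseteq RP$. If $d$ forecasts per round are allowed, such a forecaster exists.
\end{Cor}

The terms are defined in Section~\ref{sec:cal}. As in \cite{HK12}, $PPAD\subseteq RP$ means that every search problem in $PPAD$ has a randomized polynomial-time algorithm. The obstacle is entirely computational, since an unbounded deterministic forecaster has rate zero on a single continuous test, up to an additive $O(1/\sqrt T)$ after $T$ rounds.

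Theorem~\ref{thm:main} also identifies the rate. Unless $PPAD\subseteq RP$, the best polynomial-time rate with $s\le d^{1-\gamma}$ forecasts per round is $\Theta_\gamma(\min\{1,\sqrt{\log d/s}\})$. When $\omega(\log d)\le s\le d^{o(1)}$, exponential weights is optimal including the leading constant, although it makes no use of continuity. When $s=o(\log d)$, no constant rate below the trivial value $2$ is achievable.

\paragraph{Related work.}
Forecasting against a test amounts to solving expected variational inequalities \cite{FP26,ZAT25}, so our theorem concerns their solutions of small support. The closest result we know is by Golowich and Platanos \cite{GP26}. They prove that coarse correlated equilibria of three-player games that mix a constant number of product distributions are $PPAD$-hard to find. For games of size $N$ they reach sparsity $\exp((\log N)^a)$, $a<1$, assuming that $PPAD$ has no quasipolynomial algorithm. We reach nearly linear support, with the optimal error, by a polynomial-time reduction. On the other hand, our test is a circuit, so our result does not imply theirs.

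For Sperner's lemma, Gao, Roghani, Rubinstein and Saberi \cite{GRRS24} show that finding three colors in one cell is $PPAD$-hard when the side length is exponentially small. They contrast this with Rubinstein's theorem \cite{Rub16}, which gives hardness at constant side length in the cube, but only for a $1-\delta$ fraction of the colors. Exponentially small side lengths say nothing about time $\poly(d,1/\eps)$. We start from \cite{Rub16} and reduce the number of colors to $d^\gamma$ while keeping the side length inverse polynomial (Theorem~\ref{thm:sperner}).

\section{Calibration}\label{sec:cal}

We write $\|\cdot\|$ for the $\ell_1$ norm and $\Delta_d$ for the probability simplex in $\R^d$. The outcome $X_t$ of round $t$ is one of the basis vectors $e_1,\dots,e_d$. We write $[x]_a^b=\min\{b,\max\{a,x\}\}$.

\vspace*{0.1in}\noindent
{\bf Triangulated tests:} The standard (Freudenthal) triangulation of order $N$ has vertex set $V=\Delta_d\cap\frac1N\mathbb Z^d$. Its cells have $\ell_1$ diameter at most $\eps=d/N$, which we call its \emph{precision}. Let $\omega_v(p)$ be the barycentric weight of the vertex $v$ at the point $p$. At most $d$ of these weights are nonzero, and they can be computed in polynomial time. A labeling $\chi:V\to[-1,1]^d$ defines the continuous \emph{triangulated test}
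\[
f_\chi(p)=\sum_{v\in V}\omega_v(p)\chi(v).
\]
An algorithm receives a test as the numbers $d,N$ and a Boolean circuit for $\chi$.

\vspace*{0.1in}\noindent
{\bf Forecasters of bounded support:} We measure randomization by the number of forecasts that have positive probability in a round.

\begin{Def}
An \emph{$s$-point forecaster} $\A$ is an algorithm that maps $X_1,\dots,X_{t-1}$ to a distribution $\D_t$ on $\Delta_d$, written as a list of at most $s$ rational points with their probabilities. Its \emph{rate} on a test $f:\Delta_d\to[-1,1]^d$ is
\[
C_T(X_{1:T},\A,f)=\frac1T\left|\sum_{t=1}^T\E_{p\sim\D_t}\ip{f(p)}{X_t-p}\right| .
\]
It \emph{reaches rate $\alpha$} if, for a horizon $T$ that it chooses, this is at most $\alpha$ for all $X_{1:T}$. Its running time is the total over the $T$ rounds.
\end{Def}

The rate never exceeds $2$. If forecasts are drawn from the $\D_t$ and the expectation is taken outside the absolute value, the rate can only increase, so our lower bounds cover that definition too. Deterministic forecasters are the case $s=1$. For them,
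\[
\max_\chi C_T(X_{1:T},\A,f_\chi)=\frac1T\sum_{v\in V}\left\|\sum_{t=1}^T\omega_v(p_t)(p_t-X_t)\right\|
\]
is the weak calibration rate of \cite{HK12}. Passing one known test is thus an easier task than the one considered there.

\section{Main Result}

We first state the hard problem from which we reduce, and then the reduction.

\subsection{Approximate fixed points}

$PPAD$ consists of the search problems that reduce to \textsc{End-of-Line} \cite{Pap94}, whose solutions can be checked in polynomial time. For $x\in\R^n$ let $\rms{x}=(\frac1n\sum_ix_i^2)^{1/2}$. We use Rubinstein's Euclidean Brouwer theorem, with its domain rescaled.

\begin{Thm}[\cite{Rub16}]\label{thm:rub}
There are absolute constants $\Lambda\ge1$ and $\beta\in(0,1)$ with the following property. From an \textsc{End-of-Line} instance $I$ one can construct, in polynomial time, a map $B:[-1,1]^n\to[-1,1]^n$ that is $\Lambda$-Lipschitz for $\rms{\cdot}$ and can be evaluated to any given number of bits in polynomial time. From any rational $x$ with $\rms{B(x)-x}\le\beta$, a solution of $I$ can be recovered in polynomial time.
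\end{Thm}

We take $\beta$ to be rational. It is essential below that $\Lambda$ and $\beta$ do not depend on $n$.

\subsection{Finding fixed points with a forecaster}

\begin{algorithm}[t]
\caption{Solving \textsc{End-of-Line} with an $s$-point forecaster $\A$}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} an instance $I$.
\STATE Sample the test $f$ of Section~\ref{sec:proof}. Give $\A$ a circuit $\chi$ that approximates $f$ on $V$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $\D_t$ from $\A$.
\STATE Try to decode each $p\in\supp\D_t$ (Section~\ref{sec:select}). If this solves $I$, return the solution.
\STATE Give $\A$ an outcome $X_t=e_j$ that maximizes $\E_{p\sim\D_t}\ip{f(p)}{e_j-p}$ to within $\frac1{2d}$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

Like the reduction of \cite{HK12}, Algorithm~\ref{alg} runs the forecaster against outcomes chosen in response to its forecasts. What is new is the test.

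\begin{Thm}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Fix an integer $C\ge C_0$ and a rational $\gamma\in(0,1)$. Let $s=s(d)\ge1$ and $\alpha=\alpha(d)$ satisfy, for all large $d$, one of
\begin{align*}
\text{(a)}\quad& s\le d^{1-\gamma}, &&\alpha=\min\left\{\frac{\sqrt\gamma}{4},\ (1-\gamma)\sqrt{\frac{2\ln(d/s)}{s}}\right\};\\
\text{(b)}\quad& s\le\frac{\ln d}{2\ln(4/\gamma)}, &&\alpha=2-\gamma .
\end{align*}
Suppose that, for all large $d$, an $s$-point forecaster reaches rate $\alpha$ on any given triangulated test of precision $d^{-C}$, in time polynomial in $d$ and the circuit size. Then Algorithm~\ref{alg} solves \textsc{End-of-Line} in polynomial time with probability at least $2/3$, and so $PPAD\subseteq RP$.
\end{Thm}

The matching upper bounds come from the known method of combining an online learner over tests with a per-round hedge \cite{FH21,NRRX23,FP26}. We include the proof in order to record the constants. Define
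\[
\gap_f(\D)=\max_{j\in[d]}\ \E_{p\sim\D}\ip{f(p)}{e_j-p}.
\]

\begin{Prop}\label{prop:upper}
Let $m$ triangulated tests and $\delta>0$ be given. There is an $s$-point forecaster whose rate on each of them is at most
\[
\sqrt{2\ln d/s}+\sqrt{8\ln(2m)/T}+\delta,
\]
and whose running time is polynomial in the input size, $d$, $s$, $T$ and $1/\delta$. The first term can be dropped if $s=d$. It can also be dropped if $s=1$ and the running time is unrestricted.
\end{Prop}

\begin{proof}
Exponential weights on $k$ experts with gains in $[-1,1]$ has average regret at most $\sqrt{2\ln k/T}$ over $T$ steps \cite[Theorem 2.2]{CBL06}. Run it on the $m$ tests and their negatives, where a test $f$ gains $\E_{p\sim\D_t}\ip{f(p)}{X_t-p}\in[-2,2]$. Let $f_t$ be its mixture of tests in round $t$. Every rate is then at most $\max_t\gap_{f_t}(\D_t)+\sqrt{8\ln(2m)/T}$.

To choose $\D_t$, run a second copy on the $d$ outcomes for $s$ steps, answering its $i$th iterate $p_i$ with the gain vector $f_t(p_i)$. The gap of the uniform distribution on $p_1,\dots,p_s$ equals the average regret of this copy, which is at most $\sqrt{2\ln d/s}$.

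For $s=d$, run the second copy for $O(\delta^{-2}\log d)$ steps and then minimize the gap over the weights of its iterates. This is a zero-sum game with $d$ columns, so linear programming finds an optimal solution supported on $d$ iterates. For $s=1$, take a fixed point of the map sending $p$ to the Euclidean projection of $p+f_t(p)$ onto $\Delta_d$; its gap is zero. In all cases $\delta$ absorbs the rounding errors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intro}]
We may decrease $\gamma$ to a rational number. Apply Theorem~\ref{thm:main}(a) with $s=\lfloor d^{1-\gamma}\rfloor$ and $C\ge\max\{C_0,1/c\}$. For $\eps=d^{-C}$ and large $d$ we have $\eps^c\le1/d\le\alpha$. The last assertion follows from Proposition~\ref{prop:upper}.
\end{proof}

The construction also applies to Sperner's lemma. A coloring $V\to[d]$ is a \emph{Sperner coloring} if a vertex $v$ receives color $i$ only when $v_i>0$. Some cell then has all $d$ colors.

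\begin{Thm}\label{thm:sperner}
There is an absolute integer constant $C$ such that, for every $\gamma\in(0,1)$, the following problem is $PPAD$-hard under randomized polynomial-time reductions. Given a circuit for a Sperner coloring of the standard triangulation of $\Delta_d$ of order $d^C$, find a cell with at least $d^\gamma$ colors.
\end{Thm}

At this order, $k$ colors can be found with $d^{O(k)}$ evaluations by scanning a face of $\Delta_d$ with $k$ corners. So $d^\gamma$ cannot be replaced by $d^{o(1)}$ unless $PPAD$ has subexponential-time randomized algorithms.

\section{Analysis}

A continuous approximation to a best response must sometimes be mixed. Our aim is a family of smooth best responses, with polynomial Lipschitz constant, for which it is hard to make more than a few of them mixed at once. There are three steps. We turn the map $B$ into a bet, compound $O(\log M)$ such bets to select a few out of $M$ candidates, and then let the candidates be tie-breaking rules.

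Fix $I$ and $B$ as in Theorem~\ref{thm:rub}, and put
\[
K=32/\beta^2,\qquad \kappa=\beta^2/128,\qquad \eta=\kappa/100 .
\]
In this section all implied constants are absolute.

\subsection{A bet with a large stake and a small expected gain}

Let $\mu$ be a distribution on $[n]\times\{\pm1\}$. Write $\mu_i=\mu_{i,+}+\mu_{i,-}$ and $\delta_i=\mu_{i,+}-\mu_{i,-}$. Define
\begin{equation}\label{eq:bet}
c_i=[K+1-n\mu_i]_0^1,\qquad x_i=\left[\frac{c_in\delta_i}{\eta}\right]_{-1}^1,\qquad g_i=\frac{c_i\,(B_i(x)-x_i)}{4}.
\end{equation}
Then $g\in[-\frac12,\frac12]^n$. We view $g$ as a bet that multiplies wealth by $1+bg_i$ when $(i,b)$ occurs.

\begin{Lem}\label{lem:bet}
The bet has the following properties.
\begin{enumerate}
\item[(i)] $\sum_ig_i\delta_i\le\eta$.
\item[(ii)] If $\rms{B(x)-x}\ge\beta/2$, then $\rms{g}^2\ge\kappa$.
\item[(iii)] There is an absolute constant $A$ such that, almost everywhere along any Lipschitz path of distributions $\mu$ with fixed support,
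\[
\sum_i\mu_i\dot g_i^2\le A^2\sum_{(i,b)\in\supp\mu}\frac{\dot\mu_{i,b}^2}{\mu_{i,b}} .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $y_i=c_in\delta_i/\eta$, so that $g_i\delta_i=\frac{\eta}{4n}y_i(B_i(x)-x_i)$. If $|y_i|\ge1$, then $x_i$ is the sign of $y_i$, and this term is nonpositive. Otherwise it is at most $\eta/(2n)$.

(ii) At most $n/K$ indices have $c_i<1$, and $|B_i(x)-x_i|\le2$ for each of them. Hence $\rms{g}^2\ge\frac1{16}(\beta^2/4-4/K)=\kappa$.

(iii) Let $F$ be the sum on the right and $J=\{i:n\mu_i\le K+1\}$. For $i\notin J$ the quantities $c_i,x_i,g_i$ vanish in a neighborhood, so their derivatives are zero. The pair $(c_i,x_i)$ is an $O(1)$-Lipschitz function of $(n\mu_{i,+},n\mu_{i,-})\in\R_{\ge0}^2$, because $c_i$ vanishes outside a bounded set. Therefore
\[
\rms{\dot c}^2+\rms{\dot x}^2\le O(1)\sum_{i\in J}\sum_b n\dot\mu_{i,b}^2\le O(1)\,(K+1)F .
\]
The derivative of $B(x)$ along the path has norm at most $\Lambda\rms{\dot x}$. The product rule gives $\rms{\dot g}^2=O(F)$. Finally, $\dot g$ is supported on $J$, so $\sum_i\mu_i\dot g_i^2\le(K+1)\rms{\dot g}^2$.
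\end{proof}

\subsection{Selecting a few candidates}\label{sec:select}

Let $M$ be larger than a suitable absolute constant, with $n\le M^{1/5}$. Set
\[
k=\lceil16\kappa^{-1}\ln M\rceil,\qquad R=nk^2,\qquad \ell=20Rk=O(n\log^3M).
\]
Since $M$ is large, $R\le M^{1/4}/40$. For each level $j\in[k]$ and candidate $a\in[M]$, draw $h_j(a)=(i_j(a),b_j(a))$ independently and uniformly from $[n]\times\{\pm1\}$. A sequence of bets $g^1,\dots,g^k\in[-\frac12,\frac12]^n$ gives candidate $a$ the wealth
\begin{equation}\label{eq:wealth}
w^0_a=1,\qquad w^j_a=w^{j-1}_a\left(1+b_j(a)\,g^j_{i_j(a)}\right).
\end{equation}
Call $h$ \emph{good} if, for every such sequence with $\rms{g^j}^2\ge\kappa$ for all $j$, there are $j\in[k]$ and $a\in[M]$ with
\begin{equation}\label{eq:rich}
\frac{w^j_a}{M+\|w^j\|}\ge\frac1{10R}.
\end{equation}
Since the definition covers every sequence, the bets may depend on $h$.

\begin{Lem}\label{lem:good}
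With probability at least $9/10$, $h$ is good.
\end{Lem}

\begin{proof}
First fix a sequence whose entries are multiples of $1/(4k)$, with $\rms{g^j}^2\ge\kappa/2$ for all $j$. The processes $(w^j_a)_j$ are independent martingales. Let $H=M/R>1$, and let $\widehat w^j_a$ be $w^j_a$ stopped when it first becomes at least $H$. Then $\E\widehat w_a^j=1$ and $\widehat w_a^j\le3H/2$.

The inequality $\frac12(\sqrt{1+g}+\sqrt{1-g})\le1-g^2/8$ gives $\E\sqrt{w^k_a}\le(1-\kappa/16)^k\le1/M$. Let $P$ be the probability that a given candidate reaches $H$ by level $k$. If it does not, then $\widehat w_a^k=w_a^k\le\sqrt{Mw_a^k}$. Thus
\[
1=\E\widehat w^k_a\le\tfrac32HP+M^{-1/2},
\]
and $P\ge1/(3H)$. So the probability that no candidate reaches $H$ is at most $e^{-R/3}$. For each $j$, the Chernoff bound gives $\Pr[\|\widehat w^j\|>2M]\le e^{-2R/9}$. Outside these $k+1$ events, consider the first level $j$ at which some candidate $a$ reaches $H$. At that level $w^j=\widehat w^j$, so
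\[
w^j_a\ge H\qquad\text{and}\qquad\|w^j\|\le2M .
\]
There are at most $(4k+1)^{nk}$ sequences of this kind. As $R=nk^2$ and $k$ is large, $(4k+1)^{nk}(k+1)e^{-2R/9}\le1/10$. Hence with probability $9/10$ the conclusion holds for all of them.

Now take any sequence with $\rms{g^j}^2\ge\kappa$, and round its entries toward zero to multiples of $1/(4k)$. Each squared norm drops by at most $1/(4k)\le\kappa/2$. The logarithm of each factor in \eqref{eq:wealth} changes by at most $1/(2k)$, so each wealth changes by a factor of at most $e^{1/2}<2$. For the original sequence we therefore have $w^j_a\ge H/2$ and $\|w^j\|\le4M$, which gives \eqref{eq:rich}.
\end{proof}

The input to the selection is a vector $z\in[0,1]^M$, where $z_a=1$ means that candidate $a$ is forbidden. Define
\[
q^j_a=(z_a+1/M)\,w^j_a,\qquad \pi^j=q^j/\|q^j\| .
\]
The bets are chosen level by level. Let $\mu^j$ be the law of $h_j(a)$ for $a\sim\pi^{j-1}$, obtain $x^j$ and $g^j$ from $\mu^j$ by \eqref{eq:bet}, and update the wealth by \eqref{eq:wealth}. The output $\psi(z)\in[0,1]^M$ is
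\[
\phi_a=\max_{j\in[k]}\frac{w^j_a}{M+\|w^j\|},\qquad \psi_a(z)=[20R\phi_a-1]_0^1 .
\]
We say that $z$ is \emph{revealing} if $\rms{B(x^j)-x^j}<\beta/2$ for some $j$.

All wealths lie between $2^{-k}$ and $(3/2)^k$, and $k=O(\log M)$. Each level therefore magnifies numerical errors by at most $M^{O(1)}$, and all these quantities can be approximated in time polynomial in $|I|$, $M$ and the number of bits. To \emph{decode} $z$, we compute rational points of the cube within $\beta/(2\Lambda+2)$ of $x^1,\dots,x^k$, apply the recovery procedure of Theorem~\ref{thm:rub} to each, and check the answers. This solves $I$ whenever $z$ is revealing.

\begin{Lem}\label{lem:select}
The map $\psi$ has the following properties.
\begin{enumerate}
\item[(i)] $|\supp\psi(z)|\le\ell$.
\item[(ii)] If $\|z\|\le\sqrt M$ and $z_a=1$, then $\psi_a(z)=0$.
\item[(iii)] If $h$ is good and $z$ is not revealing, then $\max_a\psi_a(z)=1$.
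\item[(iv)] $\psi$ is $M^{O(1)}$-Lipschitz.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We have $\sum_a\phi_a\le k$, and $\psi_a>0$ requires $\phi_a>1/(20R)$.

(ii) By Lemma~\ref{lem:bet}(i), $\|q^j\|\le(1+\eta)\|q^{j-1}\|$. Also $\|q^0\|\le2\sqrt M$ and $(1+\eta)^k\le M^{1/4}$. If $z_a=1$, then $w^j_a\le q^j_a\le2M^{3/4}$ for all $j$. Hence $\phi_a\le2M^{-1/4}\le1/(20R)$.

(iii) By Lemma~\ref{lem:bet}(ii), every bet has $\rms{g^j}^2\ge\kappa$. Now apply \eqref{eq:rich}.

(iv) Move $z$ along a segment with $\|\dot z\|_\infty\le1$. All the quantities above are Lipschitz along the segment, and hence differentiable almost everywhere. The support of $\mu^j$ is the image of $h_j$, so it is fixed. Put
\[
\Phi_j^2=\sum_a\pi^j_a\left(\dot q^j_a/q^j_a\right)^2 .
\]
Then $\Phi_0\le M$. The variable $\dot\pi^j_a/\pi^j_a$ is obtained from $\dot q^j_a/q^j_a$ by subtracting its mean under $\pi^j$. Together with Cauchy--Schwarz on each fiber of $h_j$, this gives
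\[
\sum_{i,b}\frac{(\dot\mu^j_{i,b})^2}{\mu^j_{i,b}}\le\sum_a\frac{(\dot\pi^{j-1}_a)^2}{\pi^{j-1}_a}\le\Phi_{j-1}^2 .
\]
Differentiating the logarithm of \eqref{eq:wealth} shows that
\[
|\dot q^j_a/q^j_a|\le|\dot q^{j-1}_a/q^{j-1}_a|+2\,|\dot g^j_{i_j(a)}| .
\]
Moreover $\pi^j_a/\pi^{j-1}_a\in[\frac13,3]$. The triangle inequality in $L^2(\pi^{j-1})$ and Lemma~\ref{lem:bet}(iii) yield
\[
\Phi_j\le\sqrt3\,(1+2A)\,\Phi_{j-1}.
\]
Each level thus costs only a constant factor, and $\Phi_j\le M^{O(1)}$ for all $j\le k$. Since $\pi^j_a\ge3^{-k}/(2M^2)$, every $|\dot q^j_a/q^j_a|$ is $M^{O(1)}$. The same then holds for $|\dot w^j_a|$, for $|\dot\phi_a|$ and for $|\dot\psi_a|$.
\end{proof}

\subsection{Smooth best responses that are almost all pure}

For a payoff vector $y\in\R^D$ and $\zeta\in(0,1]$, let
\[
S_\zeta(y)=\{i:\ y_i>\textstyle\max_{i'}y_{i'}-2\zeta\}
\]
be the set of nearly best actions. Call a distribution \emph{pure} if it is a point mass. The next lemma uses many shifted copies of a discontinuous rule, of which only a few can be near a discontinuity. This device is familiar from the sampling arguments in \cite{DGP09,CDT09}.

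\begin{Lem}\label{lem:ties}
For $D\ge2$, $L\ge1$ and rational $\zeta\in(0,1]$, there are explicit $(DL/\zeta)^{O(1)}$-Lipschitz maps $\sigma^a:\R^D\to\Delta_D$ and $\rho^a:\R^D\to[0,1]$, for $a\in[L]$, such that for every $y$:
\begin{enumerate}
\item[(i)] $\supp\sigma^a(y)\subseteq S_\zeta(y)$;
\item[(ii)] if $\rho^a(y)<1$, then $\sigma^a(y)$ is pure;
\item[(iii)] $\rho^a(y)>0$ for at most $|S_\zeta(y)|^2/2$ values of $a$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\xi=\zeta/(DL)$. Rule $a$ gives action $i$ the score $y_i+\xi ia$. Let $Y_1\ge Y_2$ be the two largest scores, and set
\[
\sigma^a_i(y)\propto\max\{0,\ y_i+\xi ia-Y_1+\xi/4\},\qquad \rho^a(y)=\left[2-\frac{4(Y_1-Y_2)}{\xi}\right]_0^1 .
\]
The normalizer of $\sigma^a$ is at least $\xi/4$, which gives the Lipschitz bound. Every shift lies in $[0,\zeta]$, so an action whose score exceeds $Y_1-\xi/2$ belongs to $S_\zeta(y)$. This proves (i). If $\rho^a<1$, then $Y_1-Y_2>\xi/4$, which proves (ii).

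If $\rho^a>0$, then two actions of $S_\zeta(y)$ have scores that differ by less than $\xi/2$. For a fixed pair, the difference of scores is affine in $a$, with slope at least $\xi$ in absolute value. Each pair therefore accounts for at most one value of $a$, which proves (iii).
\end{proof}

Now consider $U$ payoff vectors $\mathbf y=(y^1,\dots,y^U)$ in $\R^D$. Set $M=(UD^2)^2$, and assume that $M$ is large and $n\le M^{1/5}$. We use Lemma~\ref{lem:ties} twice. With parameters $(D,M,\zeta)$ it gives rules $\sigma^a,\rho^a$ for $a\in[M]$. With parameters $(M,U,\frac12)$ it gives rules $\widetilde\sigma^u:\R^M\to\Delta_M$ for $u\in[U]$. Define
\begin{equation}\label{eq:BR}
z_a=\max_{u\in[U]}\rho^a(y^u),\qquad \BR_u(\mathbf y)=\sum_{a\in[M]}\widetilde\sigma^u_a(\psi(z))\ \sigma^a(y^u).
\end{equation}
In words, $\psi$ draws up a short list of rules that are unambiguous for all the payoff vectors, and each $u$ then picks from the list. We call $\mathbf y$ revealing if $z$ is.

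\begin{Lem}\label{lem:BR}
The maps $\BR_u$ are $(M/\zeta)^{O(1)}$-Lipschitz, and $\BR_u(\mathbf y)$ is always a distribution supported on $S_\zeta(y^u)$. If $h$ is good and $\mathbf y$ is not revealing, then every $\BR_u(\mathbf y)$ has support of size at most $\ell$, and $\BR_u(\mathbf y)$ is pure for all but at most $\ell^2/2$ values of $u$.
\end{Lem}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:select}(iv) and Lemma~\ref{lem:ties}. By Lemma~\ref{lem:ties}(iii), $\|z\|\le UD^2/2\le\sqrt M$. By Lemma~\ref{lem:select}(ii), every $a\in\supp\psi(z)$ then has $z_a<1$, so $\sigma^a(y^u)$ is pure for all $u$.

Suppose that $h$ is good and $\mathbf y$ is not revealing. Then $\max_a\psi_a(z)=1$, so $S_{1/2}(\psi(z))=\supp\psi(z)$, a set of at most $\ell$ rules. By Lemma~\ref{lem:ties}, each $\widetilde\sigma^u(\psi(z))$ is supported on this set, and all but at most $\ell^2/2$ of them are pure. Substituting into \eqref{eq:BR} gives both claims.
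\end{proof}

The bound $\ell=O(n\log^3M)$ depends only polylogarithmically on $U$ and $D$, so we may take both to be large polynomials in $n$.

\begin{proof}[Proof of Theorem~\ref{thm:sperner}]
Take $U=1$, $D=d$ and $\zeta=1/(2d)$, so that $M=d^4$. Choose $d\ge|I|$ polynomial in $|I|$ and large enough that $n\le M^{1/5}$ and $\ell<d^\gamma$. For $v\in\Delta_d$, the distribution $\BR_1(v)$ is supported on indices with $v_i>\max_{i'}v_{i'}-1/d\ge0$.

To color a vertex $v$, compute $\BR_1(v)$ to within $1/(8d)$ in each entry and take the index of the largest computed entry. The true value of that entry is at least $3/(4d)$, so this is a Sperner coloring. For a large absolute constant $C$, each entry of $\BR_1$ varies by at most $1/(2d)$ over a cell. All colors of a cell therefore belong to $\supp\BR_1(v)$, for any one of its vertices $v$. If $h$ is good and the cell has at least $d^\gamma>\ell$ colors, then $v$ is revealing by Lemma~\ref{lem:BR}, and decoding it solves $I$.
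\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof combines three ideas.
\begin{itemize}
\item In a random zero-sum game, a mixture of only $s$ rows is far from optimal.
\item A discontinuous test could exploit this by answering each forecast with a best row.
\item We split the outcomes into many copies of the game. By Lemma~\ref{lem:BR}, on some copy a continuous test answers nearly all of the forecaster's probability mass with single rows.
\end{itemize}

Set
\[
\tau=\gamma^2/20,\qquad U=\lfloor d^{3\tau}\rfloor,\qquad d'=\lfloor d/U\rfloor,\qquad D=d^2,\qquad \zeta=d^{-2}.
\]
Let $r$ be a random $D\times d'$ matrix with independent $\pm1$ entries and rows $r_1,\dots,r_D$. In case (a), the entries are uniform and we put $\nu=d^{-3/4}$. In case (b), each entry is $+1$ with probability $\gamma/4$ and we put $\nu=-1+\gamma/2+d^{-3/4}$. The following lemma is a robust form of the standard lower bounds on the support of nearly optimal strategies \cite{Alt94,KY15}.

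\begin{Lem}\label{lem:matrix}
With probability $1-o(1)$ as $d\to\infty$, both of the following hold.
\begin{enumerate}
\item[(i)] Every column of $r$ has mean at most $\nu$.
\item[(ii)] If $\lambda\in\Delta_D$ has at most $sd^\tau$ nonzero entries, and some $s$ of its entries sum to at least $1-d^{-\tau}$, then $\max_j(\lambda^\top r)_j\ge\nu+\alpha+5/d$.
\end{enumerate}
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $M=(UD^2)^2$ lies between $d^8$ and $d^{10}$. Choose $d\ge|I|$ to be a sufficiently large polynomial in $|I|$, so that $\ell\le d^\tau$ and hence $n\le M^{1/5}$. Sample $h$ and $r$. With probability at least $2/3$, $h$ is good and the conclusions of Lemma~\ref{lem:matrix} hold. We show that Algorithm~\ref{alg} then succeeds.

\emph{The test.} Divide the outcomes into $U$ blocks of size $d'$ and a remainder. For $p\in\Delta_d$, let $p^u$ be its restriction to block $u$, without normalization, and let $y^u_i=-\ip{r_i}{p^u}$. Write $\BR_u(p)$ for $\BR_u(\mathbf y)$, and call $p$ revealing if $\mathbf y$ is. Define $f(p)\in[-1,1]^d$ to equal $\BR_u(p)^\top r$ on block $u$, and $-1$ on the remainder.

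By Lemma~\ref{lem:BR}, $f$ is $d^{O(1)}$-Lipschitz, with an absolute exponent. In polynomial time we can build a circuit that computes, for $v\in V$, a vector $\chi(v)\in[-1,1]^d$ with $\|\chi(v)-f(v)\|_\infty\le1/(2d)$. If $C_0$ is large enough, then at precision $d^{-C}$ we have
\begin{equation}\label{eq:close}
\|f_\chi(p)-f(p)\|_\infty\le1/d\qquad\text{for all }p\in\Delta_d.
\end{equation}

\emph{Every forecast expects a low value of the test.} Averaging over the rows and using Lemma~\ref{lem:matrix}(i) gives $\min_i\ip{r_i}{p^u}\le\nu\|p^u\|$. Every row in the support of $\BR_u(p)$ is within $2\zeta$ of this minimum. Since $\nu\ge-1$,
\begin{equation}\label{eq:own}
\ip{f(p)}{p}\le\nu+2\zeta U\le\nu+2/d .
\end{equation}

\emph{Some outcome gives a high value.} Let $\D$ be supported on at most $s$ points, none of them revealing. By Lemma~\ref{lem:BR} and averaging over the blocks, there is a block $u$ with
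\[
\Pr_{p\sim\D}[\BR_u(p)\text{ is not pure}]\le\frac{\ell^2}{2U}\le d^{-\tau}.
\]
The vector $\lambda=\E_{p\sim\D}\BR_u(p)$ has at most $s\ell\le sd^\tau$ nonzero entries. The pure responses place mass at least $1-d^{-\tau}$ on at most $s$ of them. On block $u$ we have $\E_{p\sim\D}f(p)=\lambda^\top r$. Lemma~\ref{lem:matrix}(ii) and \eqref{eq:own} now give
\[
\gap_f(\D)\ge\alpha+3/d .
\]

\emph{Conclusion.} Suppose that no $\D_t$ has a revealing point in its support. By the choice of $X_t$ and by \eqref{eq:close}, every round satisfies
\[
\E_{p\sim\D_t}\ip{f_\chi(p)}{X_t-p}\ge\alpha+\frac3d-\frac1{2d}-\frac2d>\alpha .
\]
Then $C_T(X_{1:T},\A,f_\chi)>\alpha$, contrary to the hypothesis. So some listed forecast is revealing, and decoding it solves $I$. The number of rounds and the total length of the lists are bounded by the running time of $\A$, so the whole algorithm runs in polynomial time.
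\end{proof}

It remains to prove Lemma~\ref{lem:matrix}.

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
By Hoeffding's inequality, (i) fails with probability at most $d\exp(-\sqrt d/2)$. For (ii), note that $d'\ge d^{1-3\tau}/2$ and $3\tau<0.15$.

\paragraph{Case (b).} A given column is $+1$ on $s$ given rows with probability $(\gamma/4)^s\ge d^{-1/2}$. So every set of $s$ rows has such a column, except with probability $D^s\exp(-d'/\sqrt d)=o(1)$. For the $s$ heaviest rows of $\lambda$, that column has $(\lambda^\top r)_j\ge1-2d^{-\tau}$. For large $d$ this exceeds $\nu+\alpha+5/d=1-\gamma/2+o(1)$.

\paragraph{Case (a).} For a nonzero $\lambda\in\R^D_{\ge0}$, let $S$ index its $s$ largest entries and let $\lambda(S)$ be their sum. We claim that, for independent uniform signs $b_i$ and $0<\theta\le\frac12$,
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_i\lambda_ib_i\ge\theta\lambda(S)\Big]\ge\frac1{24}\exp\left(-\frac{s\theta^2}2-s\theta^4-7\theta\sqrt s\right).
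\end{equation}
Let $Q$ be the measure with density $W=\prod_{i\in S}(1+\theta b_i)$. Under $Q$ the signs are independent, and $Z=\sum_i\lambda_ib_i-\theta\lambda(S)$ has mean zero. For each centered sign, the ratio of the fourth moment to the squared variance is at most $(1+3\theta^2)/(1-\theta^2)\le3$. Hence $\E_QZ^4\le3(\E_QZ^2)^2$, and H\"older's inequality gives $(\E_Q|Z|)^2\ge\frac13\E_QZ^2$. By Cauchy--Schwarz,
\[
Q(Z\ge0)\ge\frac{(\frac12\E_Q|Z|)^2}{\E_QZ^2}\ge\frac1{12}.
\]
Under $Q$, each term $\ln(1+\theta b_i)$ with $i\in S$ has mean at most $\theta^2/2+\theta^4$ and variance at most $2\theta^2$. By Chebyshev's inequality, $\ln W\le s\theta^2/2+s\theta^4+7\theta\sqrt s$ except with $Q$-probability $2/49<1/24$. This bound and $Z\ge0$ thus hold together with $Q$-probability at least $1/24$. Changing back to the uniform measure proves \eqref{eq:tail}.

Put $G=\ln(d/s)\ge\gamma\ln d$ and
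\[
\theta=\min\left\{\sqrt\gamma/2,\ (1-\gamma/2)\sqrt{2G/s}\right\}.
\]
Then $\alpha\le(1-\gamma/2)\theta$, and $\theta\ge d^{-1/2}$ for large $d$. Also $7\theta\sqrt s=O(\sqrt G)$ and
\[
\frac{s\theta^2}2(1+2\theta^2)\le(1-\gamma/2)^2(1+\gamma/2)G\le(1-\gamma/2)G .
\]
For large $d$, the right side of \eqref{eq:tail} is therefore at least $e^{-(1-\gamma/3)G}\ge(s/d)\,d^{6\tau}$. The columns are independent, so for a fixed $\lambda$,
\[
\Pr\left[\max_j(\lambda^\top r)_j<\theta\lambda(S)\right]\le\exp(-sd^{3\tau}/2).
\]
There are $\exp(O(sd^\tau\log d))$ vectors in $[0,1]^D$ whose entries are multiples of $d^{-3}$ and which have at most $sd^\tau$ nonzero entries. With probability $1-o(1)$, all of them satisfy $\max_j(\lambda^\top r)_j\ge\theta\lambda(S)$.

Given $\lambda$ as in (ii), round its entries up to multiples of $d^{-3}$. This preserves its support, does not decrease $\lambda(S)$, and moves it by at most $Dd^{-3}=1/d$ in $\ell_1$. Hence
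\[
\max_j(\lambda^\top r)_j\ge\theta(1-d^{-\tau})-1/d\ge\alpha+(\gamma/2-d^{-\tau})\theta-1/d .
\]
Since $\theta\ge d^{-1/2}$, this is at least $\alpha+d^{-3/4}+5/d$ for large $d$.
\end{proof}

\section{Discussion and Open Problems}

With unlimited computation, continuity of the tests reduces the number of forecasts needed per round to one. In polynomial time, and for tests given by circuits, it does not reduce that number from $d$ to $d^{1-\gamma}$ unless $PPAD\subseteq RP$. The exponent of the support to which the theorem of Hazan and Kakade extends is therefore exactly one. Our arguments leave three questions open.
\begin{itemize}
\item At inverse-polynomial precision, what is the complexity of reaching a small rate when $d^{1-o(1)}\le s<d$?
\item When $s$ is a power of $d$, our lower bound involves $\ln(d/s)$ and Proposition~\ref{prop:upper} involves $\ln d$. Sparsification by discrepancy methods gives the order $\sqrt{\ln(2d/s)/s}$ \cite{RR22}. What is the leading constant in this range?
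\item Does hardness at polynomial support hold for tests that are polynomials of bounded degree? This is closely related to extending \cite{GP26} to polynomial sparsity.
\end{itemize}

\end{document}
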